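# The Cost of Unknown Heteroskedastic Variance When Every Direction Can Be Measured

Claude

*Autonomous unpublished manuscript*

## Abstract

A design that exploits heteroskedastic noise must spend samples to learn that noise. We determine how many in the model $y=x^\top\theta+\eta$, $\eta\sim\mathcal N(0,x^\top\Sigma x)$, where $\theta\in\mathbb R^d$ and $\Sigma\succ0$ are unknown and any unit vector $x$ may be measured. Weltz et al. identified a complexity $\psi^*$ for best-arm and level-set identification with known $\Sigma$, and asked for a lower bound with unknown $\Sigma$.

For large $d$ and $\log^3d\lesssim\psi\le d^3$, we construct a family of instances with $\psi^*\le\psi$ that requires $\Omega(d\psi^{2/3})$ samples. This bound also holds on a finite arm set. When all directions are available, we show that $d+\psi^*+d(\psi^*)^{2/3}$ samples suffice for every $\Sigma$, up to factors logarithmic in the number of items, the inverse gap and the inverse failure probability.

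Finally, suppose the learner is given upper bounds $\lambda_1\ge\dots\ge\lambda_d>0$ on the eigenvalues of $\Sigma$. Up to absolute constants, the minimax number of samples for estimating $\theta$ with mean squared error $\varepsilon^2$ is then
$$d+\frac{(\sum_i\sqrt{\lambda_i})^2}{\varepsilon^2}+d\sum_{i=1}^d i\log\Big(1+\frac{\lambda_i}{i\varepsilon^2}\Big).$$

## 1 Introduction

When a few common factors drive most of the noise in an experiment, measurements that cancel those factors are much more precise than others. An experimenter who knows the factors can choose such measurements from the start. One who does not must pay to find them.

Weltz et al. [1] studied this problem for variances that are quadratic in the measurement vector. Their algorithm H-RAGE estimates every variance and then approximates the design of an oracle that knows them. Their lower bound applies to the oracle too, so it does not say whether the first stage is necessary. They leave a lower bound for unknown variances as an open question [1, Remark 4.2].

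We answer this question for the unit sphere of measurements. The cost of unknown variances grows as the two-thirds power of the oracle's sample size. In the worst case, it dominates until the oracle itself needs about $d^3$ samples.

### 1.1 Problem Setting

At step $t$ the learner uses its past observations and internal randomness to choose $x_t\ne0$. It observes
$$y_t=x_t^\top\theta+\eta_t,\qquad \eta_t\sim\mathcal N(0,\sigma_{x_t}^2),\qquad\sigma_x^2=x^\top\Sigma x, \tag{1}$$
with fresh noise at each step. Both $\theta\in\mathbb R^d$ and $\Sigma\succ0$ are unknown. Rescaling $x_t$ only rescales $y_t$, so allowing all nonzero vectors is equivalent to allowing all unit vectors. Let $\kappa$ be the ratio of the largest to the smallest variance of a unit vector.

Given a finite item set $\mathcal Z\subset\mathbb R^d$, we consider the two objectives of [1].

- **Level-set identification (LS).** Find $\{z:z^\top\theta>\alpha\}$. Put $\bar z=z$ and $\Delta_z=|z^\top\theta-\alpha|$.
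- **Best-arm identification (BAI).** Find $z^*=\arg\max_z z^\top\theta$. For $z\ne z^*$, put $\bar z=z^*-z$ and $\Delta_z=\bar z^\top\theta$.

We assume $\Delta=\min_z\Delta_z>0$, and write $\tau$ for the number of samples an algorithm takes.

A design is a finitely supported distribution $\xi$ on the arms, with information matrix $A(\xi)=\sum_x\xi_xxx^\top/\sigma_x^2$. The oracle complexity is
$$\psi^*=\inf_{\xi:\,A(\xi)\succ0}\ \max_z\frac{\bar z^\top A(\xi)^{-1}\bar z}{\Delta_z^2}.$$

Every design satisfies $\operatorname{tr}(\Sigma A(\xi))=1$. On the sphere, every $A\succ0$ with $\operatorname{tr}(\Sigma A)=1$ is the information matrix of a design on its eigenvectors. Hence, on the sphere,
$$\psi^*=\inf\{V(K):K\succ0,\ \bar z^\top K\bar z\le\Delta_z^2\text{ for all }z\},\qquad V(K):=\operatorname{tr}(\Sigma K^{-1}). \tag{2}$$
Up to rounding, $V(K)$ is the number of samples the oracle needs to obtain error covariance $K$.

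### 1.2 Unknown Variances Change the Sample Complexity

Suppose that $k$ hidden factors generate nearly all the noise, that each coordinate has variance about one, and that we want the signs of $\theta\in\{\pm\Delta\}^d$. Ignoring logarithms, the oracle needs about $k/\Delta^2$ samples. Measuring each coordinate separately takes $d/\Delta^2$.

The factors have $dk$ parameters. We will show that, for Gaussian factors, a sample reveals on average only $O(1/k)$ nats about them, however it is chosen. This suggests that finding them takes $dk^2$ samples.

At $\Delta=1/k$, finding the factors costs as much as ignoring them. The oracle then needs $\psi=k^3$ samples, and the learner needs $dk^2=d\psi^{2/3}$. Our results make this calculation rigorous and show that, up to logarithms, no instance is worse.

### 1.3 Paper Contributions

All results concern the Gaussian model (1). The upper bounds require that every direction can be measured.

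1. **A Lower Bound for Unknown Variances.** For large $d$ and $\log^3d\lesssim\psi\le d^3$, identification can require $\Omega(d\psi^{2/3})$ samples although $\psi^*\le\psi$ (Theorem 4.1). The construction fits the finite-arm model of [1].
2. **Matching Designs.** With $T\gtrsim d$ samples, we attain the oracle's mean squared error within a factor $O(1+\sqrt{d^3/T})$ (Theorem 3.1). This factor is optimal for Euclidean loss (Corollary 4.1). The method gives an identification algorithm that matches the lower bound up to logarithms and has no dependence on $\kappa$ (Theorem 4.2).
3. **The Minimax Rate for Every Spectrum.** For Euclidean loss and given eigenvalue bounds, we determine the sample complexity up to absolute constants, in every dimension and at every accuracy (Theorem 4.3).

## 2 Related Work

**Experimental Design with Unknown Variances.** The closest work is [1]. For a finite arm set $\mathcal X$ and failure probability $\delta$, it gives a lower bound of order $\psi^*\log(1/\delta)$. Its upper bound has an additive term $\kappa^2d^2\log(|\mathcal X|/\delta)$, which is at least of order $\kappa^2d^3$ on a fine net of the sphere.

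Mukherjee et al. [2] study policy evaluation under the same variance model. They prove upper and lower bounds on the excess risk over the oracle, and their upper bound needs a budget of order at least $\kappa^2d^4$. Fontaine et al. [3] treat A-optimal design with finitely many unstructured variances, and Jourdan et al. [4] treat unstructured best-arm identification. Rank-one variance models appear in [5, 6]. Ezer et al. [7] study regret under quadratic variances, and on norm balls they explore along the coordinate directions. To our knowledge, neither the exponent $2/3$ nor the formula in Theorem 4.3 has appeared before.

**Covariance Estimation from Projections.** Azizyan et al. [8] estimate a covariance matrix from random projections. For rank $k$, their bound gives constant relative spectral error from $\widetilde O(dk^2)$ scalar observations. Our Lemma B.1 is a truncated variant of their estimator.

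Adaptive lower bounds are known for quantum state learning [9]. Blanchard et al. [10] prove one for subspace discovery in bandit PCA, by reduction to covariance estimation. Our learner does not have to report a covariance or a subspace. We therefore bound directly the information it can collect about $\theta$.

**Borrowed Techniques.** Repeated whitening by coarse estimates is used by Kamath et al. [11]. Our determinant maximization follows Kiefer and Wolfowitz [12], and our elimination rules are those of [1, 13, 14]. The lower bounds use a Gaussian-mixture comparison as in [15] and, in one case, the auxiliary variable of slice sampling [16].

## 3 Learning a Design from Coarse Variance Estimates

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

An *accuracy set* is a compact convex set $\mathcal K$ of positive semidefinite matrices with two properties. It contains a positive definite matrix, and $0\preceq K'\preceq K\in\mathcal K$ implies $K'\in\mathcal K$. Its oracle cost is
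$$\psi(\mathcal K)=\inf\{V(K):K\in\mathcal K,\ K\succ0\}.$$
Euclidean loss corresponds to $\mathcal K_{\rm tr}=\{K\succeq0:\operatorname{tr}K\le1\}$, for which $\psi(\mathcal K_{\rm tr})=(\operatorname{tr}\Sigma^{1/2})^2$.

**General Approach.** We maintain a matrix $M\in\mathcal K$ and reduce its cost $V(M)$. A coarse estimate of $\Sigma$ cannot predict the effect of every change to $M$. It can predict the effect of a change whose trace is small after whitening, so we optimize over those changes only. A preliminary determinant maximization ensures that they include a $k/d$ fraction of any matrix in $\mathcal K$, for $k\le d$.

> **Algorithm 1: TRIM (Trace-Restricted Improvement)**
>
> **Input:** a positive definite $M\in\mathcal K$ and integers $k,u\ge1$.
>
> 1. Choose $K_0\in\arg\max_{K\in\mathcal K}\log\det(M+K)$ and put $H=(M+K_0)/2$.
> 2. Estimate $S=H^{-1/2}\Sigma H^{-1/2}$ by $\widehat S\succeq0$, using Lemma B.1(b) with parameters $2^{11}k$ and $u$. Put $\widehat\Sigma=H^{1/2}\widehat SH^{1/2}$.
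> 3. Let $\widehat K$ minimize $\operatorname{tr}(\widehat\Sigma(H+K)^{-1})$ over $\mathcal K_k=\{K\in\mathcal K:\operatorname{tr}(H^{-1}K)\le32k\}$.
>
> **Output:** $M^+=(H+\widehat K)/2\in\mathcal K$.

Both optimizations are convex programs, and a call takes $O((d+u)k^2)$ samples. We call TRIM with $k=2,4,8,\dots$ and then sample according to the resulting matrix.

**Theorem 3.1.** *Suppose every direction can be measured. For every accuracy set $\mathcal K$ and every $T\ge Cd$, there is an algorithm that knows only $\mathcal K$ and $T$, takes at most $T$ samples, and satisfies, for all $\theta$ and $\Sigma\succ0$,*
$$\mathbb E\big[(\widehat\theta-\theta)(\widehat\theta-\theta)^\top\big]\ \in\ C\Big(1+\sqrt{d^3/T}\Big)\frac{\psi(\mathcal K)}{T}\cdot\mathcal K .$$

The proof is in Appendix B. In particular, $C(d+\psi+d\psi^{2/3})$ samples place the error matrix in $\mathcal K$ whenever $\psi(\mathcal K)\le\psi$.

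## 4 Adaptive Experimentation with Unknown Variances

### 4.1 A Lower Bound for Identification

Consider LS with $\mathcal Z=\{e_1,\dots,e_d\}$ and $\alpha=0$, and BAI with $\mathcal Z=\{\pm1\}^d$. Both ask for the signs of $\theta$. The second is a multivariate test with $d$ binary factors and no interactions.

**Theorem 4.1.** *Let $d\ge C$ and $C\log^3d\le\psi\le d^3$. There are a finite set $\mathcal X$ of unit vectors and a family $\mathcal F$ of instances $(\theta,\Sigma)$ such that, for both problems above:*

1. *Every instance in $\mathcal F$ has $\kappa\le d^2$ and gaps at least $1/d$. It has $\psi^*\le\psi$, even when designs are restricted to $\mathcal X$.*
2. *If an algorithm is correct with probability at least $0.9$ on every instance in $\mathcal F$, then on some instance in $\mathcal F$,*
$$\mathbb P\big(\tau\ge c\,d\,\psi^{2/3}\big)\ge\tfrac12 .$$
*This holds even if the algorithm may measure vectors outside $\mathcal X$.*

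**Remark 4.1.** At constant confidence, the known-variance bound of [1] can therefore be too small by a factor of order $d/\log d$. Moreover, any guarantee on the sphere of the form $O(\psi^*)+P(d)$ must have $P(d)=\Omega(d^3)$. To see this, take $\psi$ to be a small multiple of $d^3$.

**Proof Overview.** Let $A_T=\sum_{t\le T}x_tx_t^\top/\sigma_{x_t}^2$ be the information matrix that the learner actually collects. Suppose $\Sigma$ contains an independent component $FF^\top/k$, where $F$ is a $d\times k$ standard Gaussian matrix and $k\ge8$. Lemma C.1 shows that every algorithm satisfies
$$\mathbb E\log\det(I+\rho A_T)\le C(\rho+k^{-2})\,T\qquad\text{for all }\rho>0.$$
One factor $1/k$ arises because a sample says little about $F$. The other arises because a low-variance direction must be nearly orthogonal to all $k$ columns of $F$. The determinant covers both a learner that finds many moderately precise directions and one that finds a few extremely precise ones.

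### 4.2 Adaptive Designs That Attain the Bound

**Theorem 4.2.** *Suppose every direction can be measured. Consider LS or BAI with any finite $\mathcal Z$, normalized as in [1] so that all gaps are at most $2$. Let $R=\lceil\log_2(4/\Delta)\rceil$ and $\delta\in(0,1)$. There is an algorithm, given no information about $\Sigma$ or $\psi^*$, that with probability at least $1-\delta$ is correct and satisfies*
$$\tau\le C\big(d+\psi^*+d(\psi^*)^{2/3}\big)\,R\,\log(2|\mathcal Z|R/\delta).$$

**Remark 4.2.** On the LS instances of Theorem 4.1, this matches the lower bound within a factor $O(\log^2d)$ at constant confidence. The same run solves the corresponding BAI instances.

**Algorithm Overview.** Round $\ell$ estimates the active items, or their differences, to accuracy $2^{-\ell}$. It calls TRIM with increasing $k$ until using the current design is about as cheap as improving it further. It then samples from that design and removes the items whose status is clear. Appendix D.2 gives the details.

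### 4.3 Optimal Sample Complexities for Every Spectrum

Fix $\lambda_1\ge\dots\ge\lambda_d>0$. Let $\mathcal S(\lambda)$ be the set of $\Sigma\succ0$ whose $i$-th largest eigenvalue is at most $\lambda_i$ for every $i$. Let $T^*(\lambda,\varepsilon)$ be the smallest budget with which some algorithm achieves $\mathbb E\|\widehat\theta-\theta\|^2\le\varepsilon^2$ for all $\theta\in\mathbb R^d$ and $\Sigma\in\mathcal S(\lambda)$. The algorithm may know $\lambda$ and may measure every direction.

**Theorem 4.3.** *For all $d\ge1$, all such $\lambda$ and all $\varepsilon>0$, up to absolute constants,*
$$T^*(\lambda,\varepsilon)\asymp d+\frac{(\sum_i\sqrt{\lambda_i})^2}{\varepsilon^2}+d\sum_{i=1}^di\log\Big(1+\frac{\lambda_i}{i\varepsilon^2}\Big).$$

**Remark 4.3.** The first two terms are the oracle's cost. The third is the cost of not knowing the eigenvectors. Replacing $\log(1+x)$ by $x$ turns it into $d\sum_i\lambda_i/\varepsilon^2$, which is the cost of sampling a fixed orthonormal basis uniformly. Thus the $i$-th eigendirection is worth learning when $\lambda_i$ exceeds about $i\varepsilon^2$.

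**Corollary 4.1.** *For every algorithm with budget $T\ge d$, there are $\theta$ and $\Sigma\succ0$ with*
$$\mathbb E\|\widehat\theta-\theta\|^2\ge c\Big(1+\sqrt{d^3/T}\Big)\frac{(\operatorname{tr}\Sigma^{1/2})^2}{T}.$$

Both results are proved in Appendix E.

## 5 Examples

**Example 1: Equal Factors.** Let $\lambda_1=\dots=\lambda_k=1$, and let the other eigenvalue bounds tend to zero. Then
$$T^*\asymp d+k^2\varepsilon^{-2}+dk^2\log\big(1+1/(k\varepsilon^2)\big).$$
For $\varepsilon^2\ge1/k$, no adaptive method improves on a fixed basis by more than a constant factor. This is so although the oracle's mean squared error is smaller by a factor $d/k$. Below this threshold, the cost of the unknown factors grows only logarithmically in $1/\varepsilon$.

**Example 2: Polynomial Decay.** Let $\lambda_i=i^{-a}$ with $a>2$, and let $\varepsilon\le1$. Splitting the sum at $i=\varepsilon^{-2/(a+1)}$ gives
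$$T^*\asymp\varepsilon^{-2}+d\,\varepsilon^{-4/(a+1)},$$
with constants depending on $a$. For comparison, the oracle needs about $d+\varepsilon^{-2}$ samples, and uniform sampling of a fixed basis needs about $d\varepsilon^{-2}$.

## 6 Conclusion

For Gaussian noise and unrestricted measurement directions, unknown quadratic variances turn an oracle cost $\psi$ into a worst-case cost of $d+\psi+d\psi^{2/3}$. This is sharp up to constants for Euclidean estimation and up to logarithms for level-set identification.

The lower bound holds on a finite arm set. The upper bounds use the freedom to measure any direction, and we do not claim them for general finite arm sets. We also do not determine the logarithmic factors for identification.

## A Technical Preliminaries

**Proposition A.1** (Bernstein's inequality [17, Theorem 2.10]). Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb E|Y_1|^p\le\frac12p!\,\nu b^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-h}$, their average is within $\sqrt{2\nu h/n}+bh/n$ of its mean.

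**Proposition A.2** (Nets [18, Chapter 4]). There is a set of at most $9^d$ unit vectors $e$ such that $\|S\|\le2\max_e|e^\top Se|$ for every symmetric $d\times d$ matrix $S$.

**Proposition A.3** (Gaussian tails [19]). If $F$ is a $d\times k$ standard Gaussian matrix with $k\le d$, then $\mathbb P(\|F\|>3\sqrt d)\le e^{-d/2}$. Also, $\mathbb P(\chi_k^2>4k)\le e^{-k/2}$.

**Proposition A.4** (Small-ball bound [20], degree one). A real random variable $W$ with a log-concave density satisfies $\mathbb P(|W|\le t\sqrt{\mathbb EW^2})\le Ct$ for all $t>0$. Consequently, $\mathbb E|\log(W^2/\mathbb EW^2)|\le C$.

**Proposition A.5** (Information inequalities [21]). Write $\mathsf I$ for mutual information in nats.

(a) For every distribution $Q$, $\mathsf I(U;W)\le\mathbb E\,\mathrm{KL}(P_{W\mid U}\|Q)$.

(b) (Donsker–Varadhan.) Suppose $e^g$ has mean one under $P_U\otimes P_W$, and $g(U,W)$ has an integrable negative part. Then $\mathbb Eg(U,W)\le\mathsf I(U;W)$.

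(c) (Fano.) If $U$ is uniform on $m$ values, a guess based on $W$ is correct with probability at most $(\mathsf I(U;W)+\log2)/\log m$.

We also use the *median trick*, which follows from Hoeffding's inequality. If $8u+1$ independent estimates each lie in an interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-u}$.

## B Proofs of Design Learning

### B.1 Analysis of the Variance Estimator

**Lemma B.1.** *Fix $H\succ0$ and integers $k,u\ge1$. Put $S=H^{-1/2}\Sigma H^{-1/2}$ and $s=\operatorname{tr}S=V(H)$.*

*(a) From $O(u)$ samples one can compute $\widehat s>0$ with $\mathbb E\widehat s\le2s$ and $\mathbb P(\widehat s\notin[s/2,2s])\le e^{-u}$.*

*(b) From $O((d+u)k^2)$ samples one can compute $\widehat S\succeq0$ with $\mathbb E\|\widehat S-S\|\le s/k$ and $\mathbb P(\|\widehat S-S\|>s/k)\le e^{-u}$.*

*Proof.* A *probe* draws $g\sim\mathcal N(0,I_d)$, measures $H^{-1/2}g$ twice, and records $w=(y-y')^2/2$. Thus $w$ is $g^\top Sg$ times an independent $\chi_1^2$ variable. Gaussian moments and Minkowski's inequality give
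$$\mathbb Ew=s,\qquad\mathbb Ew^2\le9s^2,\qquad\mathbb Ew^4\le Cs^4,\qquad\mathbb E[w(gg^\top-I)]=2S.$$

(a) By Chebyshev's inequality, an average of 128 probes is within $s/2$ of $s$ with probability at least $3/4$. Let $\widehat s$ be the median of $8u+1$ such averages. The median trick gives the probability bound. The expectation bound holds because a median of nonnegative numbers is at most twice their average.

(b) Let $m=C_1k$ and $n=(d+u)m^2$, where $C_1$ is a large integer. Obtain $\widehat s$ from (a) with $n$ in place of $u$, and set $b=m\widehat s$. From $n$ fresh probes, form
$$\widetilde S=\frac1{2n}\sum_{t=1}^n\min(w_t,b)\,(g_tg_t^\top-I).$$

Condition on $b$. For a unit vector $e$, put $q=(e^\top g)^2-1$. The bias from truncation satisfies
$$|\mathbb E[(w-b)_+q]|\le\min\{\mathbb E[w|q|],\ \mathbb E[w^2|q|]/b\}\le C\min(s,s^2/b).$$
For $p\ge2$, Cauchy–Schwarz gives
$$\mathbb E|\min(w,b)q|^p\le b^{p-2}(\mathbb Ew^4)^{1/2}(\mathbb Eq^{2p})^{1/2}\le p!\,C^pb^{p-2}s^2.$$
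By Propositions A.1 and A.2, for every $h\ge0$, with conditional probability at least $1-2e^{-h}$,
$$\|\widetilde S-S\|\le C\Big[\min(s,s^2/b)+s\sqrt{\tfrac{d+h}n}+b\,\tfrac{d+h}n\Big]. \tag{3}$$

If $h=u+2$ and $\widehat s\in[s/2,2s]$, the right side is at most $Cs/m$. The total failure probability is at most $2e^{-u-2}+e^{-n}\le e^{-u}$.

For the expectation, integrate (3) over $h$. Since $\mathbb Eb\le2ms$ and $\mathbb E\min(s,s^2/b)\le2s/m+se^{-n}$, we obtain $\mathbb E\|\widetilde S-S\|\le Cs/m$.

Finally, let $\widehat S$ be the positive part of $\widetilde S$. This at most doubles the error, because $S\succeq0$. Taking $C_1$ large completes the proof. ∎

### B.2 Analysis of TRIM

Write $\psi=\psi(\mathcal K)$. Let $t_k(\Sigma)$ be the sum of the eigenvalues of $\Sigma$ of index at least $k$, in decreasing order. It is zero for $k>d$.

**Lemma B.2.** *For a fixed input $M$, each bound below holds with probability at least $1-e^{-u}$. Each also holds with $\mathbb EV(M^+)$ on the left.*

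*(a) For every accuracy set, $V(M^+)\le\frac14V(M)+2(1+d/k)\psi$.*

*(b) For $\mathcal K=\mathcal K_{\rm tr}$, $V(M^+)\le\frac14V(M)+2\psi+4d\,t_k(\Sigma)$.*

*Proof.* Since $H\succeq M/2$, we have $V(H)\le2V(M)$. The optimality condition for $K_0$, together with $K_0\preceq2H$, gives
$$\operatorname{tr}(H^{-1}K)\le\operatorname{tr}(H^{-1}K_0)\le2d\qquad\text{for all }K\in\mathcal K. \tag{4}$$

For $K\in\mathcal K_k$, write $\widetilde K=H^{-1/2}KH^{-1/2}$ and $G=I-(I+\widetilde K)^{-1}$. Then $0\preceq G\preceq\widetilde K$, so $\operatorname{tr}G\le32k$. Also,
$$V(H+K)=\operatorname{tr}S-\operatorname{tr}(SG).$$
Step 3 of TRIM maximizes $\operatorname{tr}(\widehat SG)$, which differs from $\operatorname{tr}(SG)$ by at most $32k\|\widehat S-S\|$. Hence, with $\mu=\min_{K\in\mathcal K_k}V(H+K)$,
$$V(M^+)=2V(H+\widehat K)\le2\mu+128k\|\widehat S-S\|.$$
By Lemma B.1, the last term is at most $V(H)/16\le V(M)/8$, both in expectation and with probability at least $1-e^{-u}$. It remains to bound $\mu$.

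(a) By (4), $\min(1,k/d)K\in\mathcal K_k$ for every $K\in\mathcal K$. Therefore $\mu\le\max(1,d/k)\psi$.

(b) For $\mathcal K_{\rm tr}$, (4) implies $H\succeq I/(2d)$. Let $\Sigma'$ be the part of $\Sigma$ on its top $\min(k,d)$ eigenvectors, and put $K^*=\Sigma'^{1/2}/\operatorname{tr}\Sigma'^{1/2}$. Computing in the eigenbasis of $\Sigma$,
$$V(H+K^*)\le V\big(I/(2d)+K^*\big)\le\psi+2d\,t_k(\Sigma).$$

Define $K$ by letting $\widetilde K$ be $H^{-1/2}K^*H^{-1/2}$ with its eigenvalues capped at 32. Then $K\preceq K^*$ and $K$ has rank at most $k$, so $K\in\mathcal K_k$. Capping increases $(I+\widetilde K)^{-1}$ by at most $I/32$. Thus
$$\mu\le\psi+2d\,t_k(\Sigma)+V(H)/32\le\psi+2d\,t_k(\Sigma)+V(M)/16.\qquad∎$$

**The Doubling Schedule.** Let $M_0$ maximize $\log\det$ over $\mathcal K$. Optimality gives $\operatorname{tr}(M_0^{-1}K)\le d$ for all $K\in\mathcal K$. Hence $K\preceq dM_0$, and so $V(M_0)\le d\psi$.

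For $j\ge1$, let $M_j$ be the output of TRIM on $M_{j-1}$ with $k=2^j$. Induction using Lemma B.2(a) gives
$$V(M_j)\le4(1+d/2^j)\psi. \tag{5}$$
This holds in expectation, and also whenever the bound of Lemma B.2(a) holds in each of the first $j$ calls. These calls take $O((d+u)4^j)$ samples in total.

### B.3 Sampling from the Learned Design

**Lemma B.3.** *Given $M\succ0$ and an integer $n\ge d$, at most $2n$ samples yield an estimate with*
$$\mathbb E[(\widehat\theta-\theta)(\widehat\theta-\theta)^\top]\preceq\frac{3V(M)}nM.$$

*Proof.* Draw a uniformly random orthonormal basis $o_1,\dots,o_d$. Measure each $M^{-1/2}o_i$ exactly $\lceil n/d\rceil$ times, with average response $\bar y_i$. Put $\widehat\theta=M^{1/2}\sum_i\bar y_io_i$, which is unbiased given the basis.

Let $S=M^{-1/2}\Sigma M^{-1/2}$. The error matrix is at most
$$\frac dnM^{1/2}\,\mathbb E\Big[\sum_i(o_i^\top So_i)o_io_i^\top\Big]M^{1/2}=\frac dnM^{1/2}\,\frac{(\operatorname{tr}S)I+2S}{d+2}\,M^{1/2}.$$
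The claim follows from $S\preceq(\operatorname{tr}S)I$ and $\operatorname{tr}S=V(M)$. ∎

*Proof of Theorem 3.1.* Run the doubling schedule with $u=1$ for the largest number $J$ of calls that fit within $T/2$ samples. Then $2^J\ge c\sqrt{T/d}$.

Apply Lemma B.3 to $M_J$ with $n=\lfloor T/4\rfloor$. The error matrix is at most $3\,\mathbb E[V(M_J)M_J]/n$. By convexity, $\mathbb E[V(M_J)M_J]/\mathbb EV(M_J)\in\mathcal K$. Now apply (5). ∎

## C An Information Inequality for Adaptive Designs

Write $\sigma_t=\sigma_{x_t}$, and recall that $A_T=\sum_{t\le T}x_tx_t^\top/\sigma_t^2$. Note that $\operatorname{tr}(\Sigma A_T)=T$.

**Lemma C.1.** *Let $F$ be a $d\times k$ standard Gaussian matrix, where $k=1$ or $k\ge8$. Let $(\theta,\Sigma_0)$ be random and independent of $F$, with $\Sigma_0\succ0$. For a fixed $\beta>0$, put*
$$\Sigma=\Sigma_0+\Sigma_1,\qquad\Sigma_1=\beta FF^\top/k.$$
*Consider any algorithm that takes $T$ samples. Set $N=\mathbb E\operatorname{tr}(\Sigma_1A_T)\le T$ if $k\ge8$, and $N=T$ if $k=1$. Then, for every $\rho>0$,*
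$$\mathbb E\log\det(I+\rho A_T)\le C\Big(\frac\rho\beta+\frac1{k^2}\Big)N.$$

*Proof.* By averaging, we may fix $\theta$, $\Sigma_0$ and the algorithm's random seed.

At step $t$, generate $\zeta_t\sim\mathcal N(0,\sigma_t^2I_4)$ and use its first coordinate as $\eta_t$. The algorithm does not see the other three coordinates. The vector $x_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. Write $\zeta=(\zeta_1,\dots,\zeta_T)$. We first prove
$$\mathsf I(F;\zeta)\le CN/k. \tag{6}$$

**Step 1: Proof of (6) for $k\ge8$.** The columns $f_j$ of $F$ are independent, so
$$\mathsf I(F;\zeta)\le\sum_j\mathsf I(f_j;\zeta\mid F_{-j})=\sum_{j,t}\mathsf I(f_j;\zeta_t\mid F_{-j},\zeta_{<t}).$$
The quantity $\sigma_{t,j}^2=\sigma_t^2-\beta(f_j^\top x_t)^2/k$ is positive and is determined by $(F_{-j},\zeta_{<t})$. Put $r=\sigma_t^2/\sigma_{t,j}^2-1\ge0$. Proposition A.5(a), with $Q=\mathcal N(0,\sigma_{t,j}^2I_4)$, bounds the $(j,t)$ term by
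$$2\,\mathbb E[r-\log(1+r)]\le\mathbb Er^2.$$

If $F^\top x_t=0$, then $r=0$. Otherwise, put $p_t=x_t^\top\Sigma_1x_t/\sigma_t^2\le1$ and $U=(f_j^\top x_t)^2/\|F^\top x_t\|^2$. Then
$$r=\frac{p_tU}{1-p_tU}\le p_t\,\frac U{1-U}.$$

The law of $\zeta$ depends on $F$ only through $FF^\top$. Hence $(FO,\zeta)$ has the same law as $(F,\zeta)$ for every orthogonal $k\times k$ matrix $O$. Given $(FF^\top,\zeta)$, which determines $x_t$ and $p_t$, the direction of $F^\top x_t$ is therefore uniform.

It follows that $U/(1-U)$ is conditionally distributed as a ratio of independent $\chi_1^2$ and $\chi^2_{k-1}$ variables. Its second moment is $3/((k-3)(k-5))\le13/k^2$. Summing over $j$ and $t$,
$$\mathsf I(F;\zeta)\le\frac{13}k\,\mathbb E\sum_tp_t^2\le\frac{13}k\,\mathbb E\sum_tp_t=\frac{13N}k.$$

**Step 2: Proof of (6) for $k=1$.** Write $F=f$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_4)$. Add two variables to the record of step $t$:

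- the sign $\iota_t$ of $f^\top x_t$;
- a variable $\omega_t$ drawn uniformly from $[0,\varphi_{\sigma_t}(\zeta_t)]$.

This can only increase the mutual information. Given $f$ and the past record, the density of $(\iota_t,\zeta_t,\omega_t)$ on $\{\pm1\}\times\mathbb R^4\times\mathbb R_+$ is the indicator of
$$\operatorname{sign}(f^\top x_t)=\iota_t,\qquad\omega_t\le\varphi_{\sigma_t}(\zeta_t).$$

The function $\sigma\mapsto\varphi_\sigma(\zeta_t)$ is unimodal, and $\sigma_t$ increases with $|f^\top x_t|$. These conditions thus restrict $f^\top x_t$ to an interval. Every posterior of $f$ is consequently a Gaussian restricted to a convex set. In particular, $W=f^\top x_t$ is log-concave given the past record.

Let $\bar\sigma^2=\mathbb E[\sigma_t^2\mid\text{past}]$. The ratio $\sigma_t^2/\bar\sigma^2$ lies between $1$ and $W^2/\mathbb E[W^2\mid\text{past}]$. Proposition A.4 gives $\mathbb E|\log(\sigma_t/\bar\sigma)|\le C$.

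Apply Proposition A.5(a) with the reference density
$$c_0\,(1+\|\zeta_t\|/\bar\sigma)^{-5}(1+\omega_t\bar\sigma^4)^{-2}.$$
Its normalizing constant $c_0$ does not depend on $\bar\sigma$. Since $\omega_t\le\sigma_t^{-4}$, the conditional information at step $t$ is at most
$$\log(1/c_0)+5\,\mathbb E\log(1+\|\zeta_t\|/\bar\sigma)+2\,\mathbb E\log(1+\bar\sigma^4/\sigma_t^4)\le C+13\,\mathbb E|\log(\sigma_t/\bar\sigma)|.$$
This is bounded by an absolute constant. Summing over $t$ proves (6).

**Step 3: From Information to a Determinant.** Let $\widehat\sigma_t^2$ be the sum of squares of the last three coordinates of $\zeta_t$. Define
$$B=6\rho\sum_tx_tx_t^\top/\widehat\sigma_t^2,$$
which is a function of $\zeta$.

The ratios $\widehat\sigma_t^2/\sigma_t^2$ are i.i.d. $\chi_3^2$ variables, independent of $(F,x_1,\dots,x_T)$. Since $\mathbb E[1/\chi_3^2]=1$, we have $\mathbb E\operatorname{tr}(\Sigma_1B)\le6\rho N$.

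For every fixed $B\succeq0$, the mean of $\exp(-\frac12\operatorname{tr}(F^\top BF))$ is $\det(I+B)^{-k/2}$. We may therefore apply Proposition A.5(b) to
$$g=\tfrac k2\log\det(I+B)-\tfrac12\operatorname{tr}(F^\top BF).$$
Together with (6), this gives
$$\mathbb E\log\det(I+B)\le\frac{\mathbb E\operatorname{tr}(\Sigma_1B)}\beta+\frac{2\,\mathsf I(F;\zeta)}k\le C\Big(\frac\rho\beta+\frac1{k^2}\Big)N. \tag{7}$$

**Step 4: Restoring the True Variances.** Let $\mathcal J=\{t:\widehat\sigma_t^2\le6\sigma_t^2\}$ and $a_t=\sqrt\rho\,x_t/\sigma_t$. Then $B\succeq\sum_{t\in\mathcal J}a_ta_t^\top$. The matrix determinant lemma gives
$$\begin{aligned}\log\det(I+B)&\ge\sum_{t\in\mathcal J}\log\Big(1+a_t^\top\Big(I+\sum_{i\in\mathcal J,\,i<t}a_ia_i^\top\Big)^{-1}a_t\Big)\\&\ge\sum_{t\in\mathcal J}\log\big(1+a_t^\top(I+\rho A_{t-1})^{-1}a_t\big).\end{aligned}$$
Taken over all $t$, the last sum equals $\log\det(I+\rho A_T)$.

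Given $F$ and the measurement vectors, each $t$ belongs to $\mathcal J$ with probability at least $1/2$, by Markov's inequality. Hence $\mathbb E\log\det(I+B)\ge\frac12\mathbb E\log\det(I+\rho A_T)$. Combining this with (7) proves the lemma. ∎

## D Proofs of Identification

### D.1 Lower Bound

*Proof of Theorem 4.1.* Let $k=\lfloor(\psi/11)^{1/3}\rfloor$. The assumptions ensure $\max(8,4\log d)\le k\le d$. Draw a $d\times k$ standard Gaussian matrix $F$ and, independently, a uniform $\theta\in\{\pm1/k\}^d$. Set
$$W=FF^\top/k,\qquad\Sigma=W+(k/d)I.$$
Let $\mathcal F$ consist of the instances with $\|W\|\le9d/k$ and $\max_iW_{ii}\le4$. By Proposition A.3, the random instance belongs to $\mathcal F$ with probability at least $1-e^{-d/2}-1/d\ge0.9$.

**The Oracle Complexity.** On $\mathcal F$, we have $\kappa\le9d^2/k^2+1\le d^2$, and all gaps are at least $1/k\ge1/d$.

Put $K=(I+W)/(5k^2)$. Then $K_{ii}\le1/k^2$, so $K$ is feasible in (2) for LS. For BAI, an item that differs from $z^*$ in $m$ coordinates has gap $2m/k$. The triangle inequality gives $(\bar z^\top K\bar z)^{1/2}\le2m/k$, so $K$ is feasible there too.

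Since $W$ has rank at most $k$,
$$V(K)=5k^2\operatorname{tr}\big[(W+(k/d)I)(I+W)^{-1}\big]\le10k^3.$$

The corresponding design on the sphere has information matrix $A=K^{-1}/V(K)\succeq I/(20d^2)$. The eigenvalues of $\Sigma$ lie in $[1/d,10d]$, so the maps $x\mapsto xx^\top/\sigma_x^2$ on the sphere have a common Lipschitz constant depending only on $d$.

Take $\mathcal X$ to be a sufficiently fine finite net, and move each support point of the design to its nearest point in $\mathcal X$. For every instance in $\mathcal F$, the new information matrix is at least $\frac{10}{11}A$. Thus $\psi^*\le11k^3\le\psi$ on $\mathcal X$.

**The Learner's Complexity.** Let $T=\lfloor c_1dk^2\rfloor$ for a small constant $c_1$. Truncate or pad the algorithm so that it takes exactly $T$ samples, and let $\mathcal D$ be its transcript.

Condition on $\Sigma$ and the random seed. Let $P_\theta$ be the law of $\mathcal D$, and let $Q$ be its mixture under the prior $\pi=\mathcal N(0,\rho I)$, where $\rho=4/k^2$. Under this prior, the posterior is Gaussian with precision $\rho^{-1}I+A_T$. Bayes' rule gives
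$$\log\frac{dP_\theta}{dQ}(\mathcal D)=\log\frac{\pi(\theta\mid\mathcal D)}{\pi(\theta)}\le\frac12\log\det(I+\rho A_T)+\frac{\|\theta\|^2}{2\rho}.$$

The last term equals $d/8$. Average over the actual law of the instance and the data. Proposition A.5(a) and Lemma C.1 with $\beta=1$ yield
$$\mathsf I(\theta;\mathcal D\mid\Sigma,\text{seed})\le CT/k^2+d/8.$$
For small $c_1$ and large $d$, Fano's inequality shows that the algorithm returns the correct signs by time $T$ with probability at most $1/4$.

Suppose that $\mathbb P(\tau\le T)\ge1/2$ on every instance in $\mathcal F$. Then this success probability would be at least $0.9\,(0.5-0.1)>1/4$, a contradiction. Some instance therefore has $\mathbb P(\tau>T)>1/2$. Since $k^2\ge c\psi^{2/3}$, the theorem follows. ∎

### D.2 Upper Bound

**Lemma D.1.** *Let $\mathcal V\subset\mathbb R^d$ be finite, let $\gamma\in(0,1)$, and put*
$$\psi=\inf\{V(K):K\succ0,\ v^\top Kv\le1\text{ for all }v\in\mathcal V\}.$$
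*There is an algorithm, not given $\psi$, that with probability at least $1-\gamma$ estimates every $v^\top\theta$ within $1$ and takes at most $C(d+\psi+d\psi^{2/3})\log(3|\mathcal V|/\gamma)$ samples.*

*Proof.* We first restrict to the span of $\mathcal V$. If the columns of $U$ are an orthonormal basis of this span, then $U(U^\top KU)^{-1}U^\top\preceq K^{-1}$. The restriction therefore does not increase $\psi$.

We may thus assume that $\mathcal V$ spans $\mathbb R^d$. Then $d\le|\mathcal V|$, and $\{K\succeq0:v^\top Kv\le1\text{ for all }v\in\mathcal V\}$ is an accuracy set. Put $u=\lceil\log(3|\mathcal V|/\gamma)\rceil$ and proceed as follows.

1. Run the doubling schedule. For each $j\ge0$, estimate $V(M_j)$ by $\widehat s_j$ using Lemma B.1(a).
2. Stop at the first $J$ with $\widehat s_J\le d4^J$ or $2^J\ge d$.
3. Apply Lemma B.3 to $M_J$ independently $8u+1$ times, with $n=\lceil d+24\widehat s_J\rceil$. For each $v$, report the median of the estimates $v^\top\widehat\theta$.

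There are at most $\lceil\log_2d\rceil+1\le|\mathcal V|$ stages. Except with probability $2|\mathcal V|e^{-u}$, bound (5) holds and $\widehat s_j\in[V(M_j)/2,2V(M_j)]$ at every stage.

On that event, each $v^\top\widehat\theta$ has mean squared error at most $3V(M_J)/n\le1/4$. By Markov's inequality and the median trick, all reports are within $1$ except with probability $|\mathcal V|e^{-u}$. The total failure probability is at most $\gamma$.

The number of samples is $O(u(d4^J+\widehat s_J))$. The stopping rule and (5) give $\widehat s_J\le\max(d4^J,16\psi)$. If $J\ge1$, the algorithm did not stop at $j=J-1$, so
$$d4^j<\widehat s_j\le16\,\psi\,d/2^j.$$
Thus $8^{J-1}<16\psi$, and hence $4^J\le C\psi^{2/3}$. ∎

*Proof of Theorem 4.2.* Start with all items active. In round $\ell$, put $\epsilon_\ell=2^{-\ell}$ and apply Lemma D.1 with $\gamma=\delta/(2\ell^2)$, as follows.

- **LS.** Let $\mathcal V$ contain $z/\epsilon_\ell$ for each active $z$. Classify and remove $z$ if the resulting estimate of $z^\top\theta$ differs from $\alpha$ by more than $\epsilon_\ell$. Stop when no items remain.
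- **BAI.** Let $\mathcal V$ contain $(z'-z)/\epsilon_\ell$ for each pair of distinct active items. Remove $z$ if some estimate of $(z'-z)^\top\theta$ exceeds $\epsilon_\ell$. Stop when one item remains.

With probability at least $1-\delta$, all calls succeed. Then no item is misclassified, and $z^*$ is never removed. Round $\ell$ removes every item whose gap exceeds $2\epsilon_\ell$. There are therefore at most $R$ rounds, and every item active in round $\ell$ has gap at most $4\epsilon_\ell$.

If $K$ is feasible in (2), the triangle inequality now gives $v^\top Kv\le64$ for all $v\in\mathcal V$. Each call thus has $\psi\le64\psi^*$ and $|\mathcal V|\le|\mathcal Z|^2$. Summing the bounds of Lemma D.1 proves the theorem. ∎

## E Proofs of Estimation

By rescaling, assume $\varepsilon=1$. Write
$$\Psi=\Big(\sum_i\sqrt{\lambda_i}\Big)^2,\qquad D=\sum_ii\log(1+\lambda_i/i).$$
Theorem 4.3 then states that $T^*\asymp d+\Psi+dD$.

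### E.1 Lower Bound

Suppose an algorithm with budget $T$ has risk at most $1$ for all $\theta$ and all $\Sigma\in\mathcal S(\lambda)$. Draw $\theta\sim\mathcal N(0,\rho_0I)$, where $\rho_0\ge2+\lambda_1$.

Given $\Sigma$ and the data, the posterior covariance is $(\rho_0^{-1}I+A_T)^{-1}$. Hence, for $\Sigma\in\mathcal S(\lambda)$ and every $0<\rho\le\rho_0$,
$$\mathbb E\big[\operatorname{tr}(\rho^{-1}I+A_T)^{-1}\mid\Sigma\big]\le1. \tag{8}$$

**The Oracle Terms.** If $T<d$, then $A_T$ is singular and (8) fails at $\rho=\rho_0$. So $T\ge d$.

Next, Cauchy–Schwarz and $\operatorname{tr}(\Sigma A_T)=T$ give
$$(\operatorname{tr}\Sigma^{1/2})^2\le(T+\rho_0^{-1}\operatorname{tr}\Sigma)\operatorname{tr}(\rho_0^{-1}I+A_T)^{-1}.$$
Take $\Sigma=\operatorname{diag}(\lambda)$, apply (8), and let $\rho_0\to\infty$. This gives $T\ge\Psi$.

**The Terms of $D$ with $i\ge16$.** The arithmetic–geometric mean inequality and Jensen's inequality turn (8) into
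$$\mathbb E[\log\det(I+\rho A_T)\mid\Sigma]\ge d\log(\rho d). \tag{9}$$

Let $F$ be a $d\times d$ standard Gaussian matrix independent of $\theta$. For $k\in\{8,16,32,\dots\}$ with $2k\le d$, let $F_k$ consist of columns $k+1,\dots,2k$. Put
$$\Sigma=\frac{\lambda_d}2I+\sum_k\Sigma^{(k)},\qquad\Sigma^{(k)}=\frac{\lambda_{2k}}{18d}F_kF_k^\top.$$
The sum over $k$ is at most $F\operatorname{diag}(\lambda)F^\top/(18d)$. Thus $\Sigma\in\mathcal S(\lambda)$ whenever $\|F\|^2\le9d$. By Proposition A.3, this event has probability at least $1/3$.

Put $N_k=\mathbb E\operatorname{tr}(\Sigma^{(k)}A_T)$. These expectations are taken under one joint law, so $\sum_kN_k\le T$.

Fix $k$, and let $a=\lambda_{2k}/k$. Apply Lemma C.1 to $F_k$, with $\beta=k\lambda_{2k}/(18d)$ and $\rho=(2+a)/d\le\rho_0$. The log-determinant is always nonnegative, so (9) gives
$$\frac d3\log(2+a)\le\frac C{k^2}\Big(\frac{18(2+a)}a+1\Big)N_k.$$
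Considering $a\le1$ and $a>1$ separately, we obtain
$$N_k\ge c\,dk^2\log(1+\lambda_{2k}/k).$$

The terms of $D$ with $2k\le i<4k$ sum to at most $8k^2\log(1+\lambda_{2k}/k)$. These ranges cover every $i$ with $16\le i\le d$. Summing over $k$,
$$T\ge c\,d\sum_{i\ge16}i\log(1+\lambda_i/i).$$

**The Terms of $D$ with $i<16$.** Use instead
$$\Sigma=\frac{\lambda_d}2I+\frac{\lambda_1}{18d}ff^\top,\qquad f\sim\mathcal N(0,I_d).$$
Again, $\Sigma\in\mathcal S(\lambda)$ with probability at least $1/3$. The same calculation with $k=1$ and $a=\lambda_1$ gives $T\ge c\,d\log(1+\lambda_1)$. The first fifteen terms of $D$ sum to at most $120\log(1+\lambda_1)$.

Combining the four bounds gives $T\ge c(d+\Psi+dD)$. ∎

### E.2 Upper Bound

Put $D_0=\sum_i\min(\lambda_i,i)$, so that $D_0\le D/\log2$. Put $a_k=\max(1,\lambda_k/k)$ for $k\le d$, and $a_k=1$ for $k>d$.

The ratio $\lambda_i/i$ is decreasing, so $\lambda_i\le a_k\min(\lambda_i,i)$ for $i\ge k$. Every $\Sigma\in\mathcal S(\lambda)$ therefore satisfies
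$$t_k(\Sigma)\le a_kD_0,\qquad\psi(\mathcal K_{\rm tr})\le\Psi.$$

Use $\mathcal K=\mathcal K_{\rm tr}$ and start from $M=I/d$. For $k=1,2,4,\dots$, as long as $a_k>1$, call TRIM with parameters $2k$ and $u=1$ exactly $\lceil\log_4(2a_k)\rceil$ times in succession.

We claim that, on reaching $k$,
$$\mathbb EV(M)\le12(\Psi+da_kD_0).$$
This holds at $k=1$, because $V(I/d)=d\,t_1(\Sigma)$. If it holds at $k$, then iterating Lemma B.2(b) shows that after the calls for $k$,
$$\mathbb EV(M)\le\frac{12(\Psi+da_kD_0)}{2a_k}+\frac43(2\Psi+4da_{2k}D_0)\le12(\Psi+da_{2k}D_0).$$
This proves the claim. The schedule ends with $a_k=1$, and hence with $\mathbb EV(M)\le12(\Psi+dD_0)$.

Apply Lemma B.3 with $n=\lceil d+36(\Psi+dD_0)\rceil$. Since $\operatorname{tr}M\le1$, the risk is at most $1$.

The calls for a given $k$ take $O(dk^2\log(1+\lambda_k/k))$ samples, because they occur only when $\lambda_k/k>1$. Moreover,
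$$k^2\log(1+\lambda_k/k)\le4\sum_{k/2<i\le k}i\log(1+\lambda_i/i).$$
All calls together therefore take $O(dD)$ samples. The total budget is $O(d+\Psi+dD)$, which completes the proof of Theorem 4.3. ∎

### E.3 Proof of Corollary 4.1

Let $k=\lceil C_2\sqrt{T/d}\,\rceil$ for a large constant $C_2$.

Suppose first that $k\le d$, so that $T\le d^3$. Set $\lambda_i=k$ for $i\le k$, and choose the remaining $\lambda_i$ so small that $\Psi\le2k^3$. Theorem 4.3 gives $T^*(\lambda,1)\ge c\,dk^2>T$. Some instance with $(\operatorname{tr}\Sigma^{1/2})^2\le2k^3$ therefore has risk greater than $1$. Its risk exceeds $(\operatorname{tr}\Sigma^{1/2})^2/T$ by a factor of at least
$$T/(2k^3)\ge c\sqrt{d^3/T}.$$

If $k>d$, then $\sqrt{d^3/T}\le C_2$. Apply Theorem 4.3 with all $\lambda_i=1$ and $\varepsilon^2=c\,d^2/T$, for a small $c$. It gives an instance with $(\operatorname{tr}\Sigma^{1/2})^2\le d^2$ and risk greater than $c\,d^2/T$, as required. ∎
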